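# The Memory Limit of Linear Recurrent Neural Networks with Gaussian Weight Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory capacity of a linear recurrent network can grow in proportion to its size $N$ if its weights are set exactly. We determine what remains when every entry of the connectivity matrix carries a frozen, independent Gaussian error of standard deviation $s$. The input is scalar, and the readout is trained on the perturbed network with Tikhonov parameter $\gamma$. For every design, normal or not, we prove that with high probability the network is unstable or has at most of order $1/s$ usable degrees of freedom, up to factors logarithmic in $N$, $1/s$, $1/\gamma$ and the norm of the design. We then find the exact asymptotic optimum. Put $L=\ln(1/\gamma)$ and $T=\sqrt{2L}/s$. Suppose that $N\to\infty$, $Ns^2\to0$, $Ls^2\to0$, and that $L$ dominates the logarithms of $1/s$ and of the allowed norm. For any continuous positive input spectrum, the best expected memory capacity with at most $N$ nodes is $(1+o(1))\,T\,\Phi(N/T)$, where $\Phi(\beta)$ is the input power in the strongest fraction $\beta$ of frequencies. For uncorrelated input this is $\min(N,T)$, and a uniform ring attains it. Input correlations raise the optimum for small networks but do not raise the ceiling $T$.

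---

A reservoir computer reads the recent history of a signal from the state of a fixed dynamical system, and only its linear readout is trained [1,2]. This makes it attractive for physical devices, whose internal couplings cannot be set exactly. One hopes that training the readout will absorb the imprecision.

For uncorrelated input the memory capacity of $N$ nodes is at most $N$ [1], and a simple ring essentially reaches this value [3]. For an input with spectral density $S$, the bound becomes $N\|S\|_\infty$ [4]. Generic linear networks have full capacity in exact arithmetic, although ill-conditioning hides much of it [5]. The effects of noise in the state [6–8] and of limited size [9] have been analyzed for weights that are chosen exactly or drawn from a prescribed ensemble. Errors in the weights are known to disrupt neural integrators [10], to motivate feedforward designs [11], and to limit population decoding [12]. We know of no earlier bound on the memory that the *best* design can retain under such errors.

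Goudarzi *et al.* [13] computed the memory of a given linear network with correlated input and used it to study rings with randomly perturbed links. They found numerically that the regular ring performs best but is very sensitive to small changes. This raises the question of whether some other structure can have both large memory and robustness. Here we answer it for Gaussian errors on all entries of the connectivity matrix. The errors impose a ceiling that applies to every design. In the regime of small errors and precise readout we compute the ceiling with its constant, and show that the ring reaches it.

***Model***— A designer chooses a real $N\times N$ matrix $\Omega$ and input weights $\omega\in\mathbb R^N$ with $|\omega|\le1$. The network that is actually built is

$$x_{t+1}=Wx_t+\omega u_t,\qquad W=\Omega+sG. \tag{1}$$

The entries of $G$ are independent standard real Gaussians, drawn once. The input is stationary with mean zero, variance one and autocorrelation $R_{uu}(\tau)=\int z^\tau S\,d\sigma$. Here $\sigma$ is normalized arc length on the unit circle, so $\int S\,d\sigma=1$.

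Suppose $W$ is stable, that is, its spectral radius is below one. Let $\Gamma$ be the stationary covariance of the state $x$. A target $\hat y$ of unit variance, with $p=\langle x\hat y\rangle$, has the score

$$p^\top(\Gamma+\gamma^2)^{-1}p=1-\min_\Psi\Big[\big\langle(\hat y-\Psi^\top x)^2\big\rangle+\gamma^2|\Psi|^2\Big]. \tag{2}$$

This is the Tikhonov readout of Ref. [13]. Equivalently, each node is observed with independent noise of standard deviation $\gamma$. The readout $\Psi$ may depend on $G$.

The memory function $m(\tau)$ is the score of $u_{t-\tau}$ read from $x_{t+1}$. The memory capacity and the number of usable degrees of freedom are

$$\mathrm{MC}=\sum_{\tau\ge0}m(\tau),\qquad D=\operatorname{tr}\,\Gamma(\Gamma+\gamma^2)^{-1}.$$

We set both to zero if $W$ is unstable. Throughout,

$$L=\ln\frac1\gamma,\qquad T=\frac{\sqrt{2L}}{s},\qquad M=2+N+\frac1s+\|\Omega\|,\qquad \Lambda=\ln M .$$

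The letter $C$ denotes absolute constants that may change from line to line. Subscripts indicate further dependence.

***Memory and task solving with weight errors***— By Bessel's inequality, the scores of any family of mutually uncorrelated targets add up to at most $D$. The targets may be nonlinear functions of the input. Also $\mathrm{MC}\le\|S\|_\infty D$, with equality for uncorrelated input (Appendix C). A bound on $D$ therefore limits both memory and task solving.

**Theorem 1.** *Let $\Omega$ be any real $N\times N$ matrix and let $0<s\le1$. With probability at least $1-C/M$, simultaneously for all $|\omega|\le1$, all $0<\gamma\le1$ and all bounded $S$,*

$$D\le\big(1+C\min\{Ns^2,1\}\big)\,T+C\Big(\frac{\sqrt\Lambda}{s}+\Lambda\Big)+\frac{\|S\|_\infty}{M}. \tag{3}$$

*On the same event, (3) holds for every rescaled network $\eta W$ with $1/M\le\eta\le M$, with $s$ replaced by $\eta s$ and with $M,\Lambda$ unchanged.*

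The right-hand side grows only logarithmically with the number of nodes. The theorem covers rings, delay lines, amplifying chains and networks trained before the errors are applied. It also covers the usual practice of adjusting the spectral radius after the matrix has been drawn.

In outline, the proof has two parts. First, $\ln|\det(z-W)|$ is close to a deterministic function whose second derivative in every direction is at most $1/s^2$ (Appendix A). By Jensen's formula, this limits how densely eigenvalues can accumulate just inside the unit circle. For $Ns^2\ll1$, the product of the moduli of any $n$ eigenvalues of a stable $W$ is at most about $e^{-n^2s^2/2}$. Second, the readout resolves $n$ modes only if that product is at least about $\gamma$ (Appendix D). The two estimates meet at $n=T$.

***The best network structure***— Define

$$\Phi(\beta)=\max_{\sigma(E)\le\beta}\int_ES\,d\sigma=\min_{a\ge0}\Big[a\beta+\int(S-a)_+\,d\sigma\Big]. \tag{4}$$

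Thus $\Phi(\beta)\ge\min(\beta,1)$, and $\Phi(\beta)=1$ for $\beta\ge1$.

**Theorem 2.** *Fix a continuous, strictly positive $S$. Let $s\to0$, and let $N$, $\gamma<1$ and $\kappa\ge1$ depend on $s$ so that*

$$N\to\infty,\qquad Ns^2\to0,\qquad Ls^2\to0,\qquad \frac{\ln(\kappa/s)}{L}\to0. \tag{5}$$

*Let $\mathrm{MC}^*$ be the supremum of $\mathbb E[\mathrm{MC}]$ over all designs with at most $N$ nodes, $\|\Omega\|\le\kappa$ and $|\omega|\le1$. Then*

$$\mathrm{MC}^*=(1+o(1))\;T\,\Phi(N/T). \tag{6}$$

*This value is attained asymptotically, for suitable $\omega$, by normal matrices whose eigenvalues all have modulus $\rho=\gamma^{1/T}$. If the input is uncorrelated, or if $N\ge T$, it is attained by a ring of $(1-o(1))\min(N,T)$ nodes with all weights equal to $\rho$.*

The condition $Ns^2\to0$ says that the error matrix is small in operator norm. The last condition in (5) says that $\gamma$ is smaller than every fixed power of $s/\kappa$.

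For the exponentially correlated input $R_{uu}(\tau)=e^{-\alpha|\tau|}$ of Ref. [13], the spectrum is a Poisson kernel, and (6) becomes

$$\mathrm{MC}^*\sim\begin{cases}\dfrac{2T}{\pi}\arctan\Big(\coth\dfrac\alpha2\,\tan\dfrac{\pi N}{2T}\Big),&N<T,\\[2mm] T,&N\ge T.\end{cases}$$

For $N\ll T$, correlation multiplies the optimal capacity by $\coth(\alpha/2)$. The optimal design spaces its eigenvalues about $2\pi/T$ apart over the strongest frequencies. Equally spaced eigenvalues on an arc were used in Ref. [9] to recall a prescribed delay. Here the spacing is set by the weight errors. At $N=T$ the eigenvalues fill the circle, the design becomes a ring, and the gain from correlation disappears.

The sensitivity of the ring has a sharp threshold. Take uncorrelated input in the regime (5), and measure the perturbation by $\ell=\mathbb E\|W-\Omega\|_F^2=N^2s^2$. If $\ell\le(2-\varepsilon)L$ for a fixed $\varepsilon>0$, the ring with $N$ nodes and weight $\rho$ keeps capacity $(1-o(1))N$ (Lemma 5). If $\ell\ge2L$, no design keeps more than $(1+o(1))N\sqrt{2L/\ell}$.

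***Discussion***— Suppose white noise of variance $\gamma^2$ enters the dynamics instead of the readout. Then $\gamma^2$ in (2) is replaced by the larger matrix $\gamma^2\sum_{k\ge0}W^k(W^\top)^k$, so the upper bounds persist. The lower bound persists too (Appendix E). If the errors are Gaussian plus an arbitrary independent part, Theorem 1 applies after that part is absorbed into $\Omega$.

The results require errors on all $N^2$ entries, including links that the design leaves empty. They do not cover the sparse perturbations simulated in Ref. [13], errors confined to existing links, or nonlinear nodes. For fixed $\gamma$ we prove the upper bound (3) but do not determine the optimum.

***Conclusion***— With frozen Gaussian weight errors, the memory of a stable linear network is limited by the reciprocal of the error size, up to logarithms, whatever its structure. In the regime (5), the optimal capacity is $T\Phi(N/T)$. For uncorrelated input the ring is then asymptotically optimal, so its sensitivity cannot be removed by a better design.

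## Appendix A: Computing the log-determinant of a perturbed network

For $z\in\mathbb C$ put $A=z-\Omega$ and

$$U(z)=\ln|\det(z-W)|^2,\qquad V(z)=\max_{x\ge0}\big[\ln\det(A^*A+s^2x)-x\big].$$

The function $V$ is the free-probability prediction for $U$; see Ref. [14]. Related estimates for perturbed matrices appear in Refs. [15,16]. We need an error of order $\ln N$ that is uniform in $\Omega$ and $s$. The use of Gaussian integrals for inverse determinants is standard; see Ref. [17].

**Lemma 1.** *(i) The function $V(z)-|z|^2/s^2$ is concave on $\mathbb C$. (ii) For all $\Omega$, $s$ and $z$, we have $\mathbb E\,e^{|U(z)-V(z)|/8}\le CN^3$.*

*Proof.* (i) For positive definite $H$ and $\Sigma$ we have $\ln\det H\le\operatorname{tr}(\Sigma H)-\ln\det\Sigma-N$. Taking $H=A^*A+s^2x$ gives the inequality "$\le$" in

$$V(z)=\min_{\Sigma>0,\ \operatorname{tr}\Sigma\le s^{-2}}\big[\operatorname{tr}(\Sigma A^*A)-\ln\det\Sigma-N\big].$$

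Equality holds at $\Sigma=H^{-1}$ for the maximizing $x$. Indeed, the first-order condition says that $s^2\operatorname{tr}H^{-1}\le1$, with equality if $x>0$. Each bracket is $|z|^2\operatorname{tr}\Sigma$ plus a real affine function of $z$. After subtracting $|z|^2/s^2$ we have a minimum of concave functions.

(ii) Dividing $A$ by $s$ shifts $U$ and $V$ equally, so take $s=1$.

*Upper tail.* Write $\det(A^*A+x)=\sum_ka_kx^k$. By Cauchy–Binet, $a_k$ is the sum of the squared moduli of the minors of $A$ of order $N-k$. Expand $\det(A-G)$ in minors of $G$. Distinct minors are orthogonal, and those of order $k$ have second moment $k!$. Hence $\mathbb Ee^U=\sum_kk!\,a_k$. Taking $x=k$ shows that $a_kk^ke^{-k}\le e^V$. Stirling's bound now gives $\mathbb Ee^U\le CN^{3/2}e^V$, so

$$\mathbb P(U>V+t)\le CN^{3/2}e^{-t}.$$

*Lower tail.* Identify a vector of $\mathbb C^N$ with the real $N\times2$ matrix $Y$ of its real and imaginary parts. Then $A$ acts as $\mathcal AY=YZ-\Omega Y$, where $Z$ is a multiple of a planar rotation. For $R\ge1$ define

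$$\mathcal Z_R=(2\pi)^{-N}\int_{\|Y\|_F\le R}e^{-\|\mathcal AY-GY\|_F^2/2}\,dY .$$

Without the cutoff this integral equals $e^{-U}$. The rows of $GY$ are independent Gaussian vectors with covariance $Y^\top Y$. The integrand therefore has expectation

$$\det(1+Y^\top Y)^{-N/2}\exp\Big(-\tfrac12\big\|(\mathcal AY)(1+Y^\top Y)^{-1/2}\big\|_F^2\Big). \tag{A1}$$

Round the three entries of $Y^\top Y$ to a grid of mesh $1/(2N)$. This splits the domain into at most $C(NR^2)^3$ cells. On each cell let $H$ be the rounded matrix plus $1+1/(2N)$ times the identity. Then

$$1+Y^\top Y\le H\le(1+1/N)(1+Y^\top Y).$$

So (A1) is at most $e\,(\det H)^{-N/2}\exp(-\frac12\|(\mathcal AY)H^{-1/2}\|_F^2)$.

Substitute $Y=\Theta H^{1/2}$. The Jacobian cancels $(\det H)^{-N/2}$, and $\|\Theta\|_F^2\le2$ on the cell. Put $\mathcal A_H\Theta=\mathcal A(\Theta H^{1/2})H^{-1/2}$. Let $x$ be the maximizer in $V$, and bound the indicator of the cell by $e^{x-x\|\Theta\|_F^2/2}$. The cell then contributes at most

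$$e^{1+x}\det(\mathcal A_H^\top\mathcal A_H+x)^{-1/2}$$

to $\mathbb E\mathcal Z_R$.

We claim that this determinant is smallest at $H=1$. Right multiplication by a planar rotation is orthogonal and commutes with $\mathcal A$, and scalar factors of $H$ cancel. So we may take $H^{1/2}=\operatorname{diag}(e^h,e^{-h})$. Each minor of $\mathcal A_H$ is then the corresponding minor of $\mathcal A$ times an exponential in $h$. By Cauchy–Binet, the determinant is a nonnegative combination of exponentials, so it is convex in $h$. It is also even, because a quarter turn exchanges $h$ and $-h$. This proves the claim.

At $H=1$ the determinant equals $\det(A^*A+x)^2$. Summing over cells gives

$$\mathbb E\mathcal Z_R\le CN^3R^6e^{-V}. \tag{A2}$$

For fixed $G$, the integrand of $\mathcal Z_R$ is proportional to a Gaussian density under which $\|Y\|_F^2$ has mean $2\|(A-G)^{-1}\|_F^2$. By Markov's inequality, $e^{-U}\le2\mathcal Z_R$ whenever $\|(A-G)^{-1}\|_F\le R/2$.

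Now $\|(A-G)^{-1}\|_F^2=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from column $i$ to the span of the other columns. Condition on the other columns and choose a unit normal to their span. Its real or imaginary part has norm at least $1/\sqrt2$, so $\mathbb P(\Delta_i\le\varepsilon)\le2\varepsilon$. Hence $\|(A-G)^{-1}\|_F>R/2$ has probability at most $CN^{3/2}/R$. With (A2) this gives

$$\mathbb P(U<V-t)\le CN^{3/2}/R+CN^3R^6e^{-t}.$$

Choose $R=e^{t/7}$ and integrate the two tails. ∎

## Appendix B: Eigenvalue gaps and eigenvectors

Let $\lambda_i$ be the eigenvalues of $W$, which are almost surely simple, and let $E_i$ be its spectral projectors. Call $W$ *regular* if

$$\min_{i\ne j}|\lambda_i-\lambda_j|\ge M^{-11},\qquad\sum_i\|E_i\|\le M^{11},\qquad\int_{|z|\le2}e^{|U-V|/8}\,d^2z\le M^{11}. \tag{B1}$$

By Jensen's inequality, the last condition gives

$$M\int_{r_0}^{r_0+1/M}\!\!\int|U-V|(rz)\,d\sigma(z)\,dr\le C\Lambda\qquad(\tfrac12\le r_0\le\tfrac32). \tag{B2}$$

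Polynomial bounds on gaps and projectors are known [18,19]. We include a short proof of the crude form needed here.

**Lemma 2.** *Let $0<s\le1$. With probability at least $1-C/M$, every $\eta W$ with $1/M\le\eta\le M$ is regular, where $U,V$ are formed from $\eta\Omega$ and $\eta s$.*

*Proof.* Condition on all entries of $W$ except $t=W_{ab}$, whose density is at most $1/s$. Outside finitely many values of $t$, the eigenvalues are simple and analytic in $t$, with $\lambda_i'=(E_i)_{ba}$.

Let $\psi(t)$ be the real or imaginary part of $\lambda_i$ or of $\lambda_i-\lambda_j$. The spectrum is closed under conjugation, so $\psi$ is a linear combination of four eigenvalues with fixed coefficients. It is therefore an eigenvalue of a Kronecker sum $\mathcal W(t)$ of size $N^4$ that is affine in $t$. If $x$ is not an eigenvalue of $\mathcal W(0)$, then $\det(x-\mathcal W(t))$ is a nonzero polynomial in $t$, so $\psi$ takes the value $x$ at most $N^4$ times. Thus

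$$\int|\psi'|\,\mathbf 1_{|\psi|\le r}\,dt\le2rN^4 .$$

Summing over eigenvalues and entries gives

$$\mathbb E\sum_i\|E_i\|\mathbf 1_{|\lambda_i|\le r}\le\frac{4rN^7}s,\qquad\mathbb E\sum_{i\ne j}\|E_i-E_j\|\mathbf 1_{|\lambda_i-\lambda_j|\le r}\le\frac{4rN^8}s.$$

Take $r=2M^2$ in the first bound, noting that $\mathbb P(\|W\|>2M^2)\le M^{-2}$. Take $r=M^{-10}$ in the second, noting that $\|E_i-E_j\|\ge1$. Apply Markov's inequality to these bounds and to Lemma 1(ii). Outside an event of probability $C/M$, the projector norms sum to at most $M^{11}$, all gaps exceed $M^{-10}$, and $\int_{|z|\le2M}e^{|U-V|/8}d^2z\le M^6$.

Rescaling by $\eta$ preserves the projectors, multiplies the gaps by $\eta$, and replaces $(U-V)(z)$ by $(U-V)(z/\eta)$. This gives (B1). ∎

## Appendix C: Memory capacity expressed in terms of modes

Let $W$ be stable with simple eigenvalues. In $L^2(\sigma)$, let $P_+$ be the projection onto $H^2=\overline{\operatorname{span}}\{z^k:k\ge0\}$. Put $k_\lambda(z)=1/(1-\lambda z)$, and define $F:\mathbb C^N\to H^2$ by

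$$Fc=c^\top(1-zW)^{-1}\omega=\sum_i(c^\top E_i\omega)\,k_{\lambda_i}. \tag{C1}$$

The isometry $u_{t-k}\mapsto z^k\sqrt S$ sends $c^\top x_{t+1}$ to $\sqrt SFc$. Hence $\Gamma=F^*SF$. The operator $\Pi=\sqrt SF(\Gamma+\gamma^2)^{-1}F^*\sqrt S$ satisfies $0\le\Pi\le1$, and

$$D=\operatorname{tr}\Pi,\qquad\mathrm{MC}=\operatorname{tr}(\Pi\sqrt SP_+\sqrt S)\le\operatorname{tr}(\Pi S)\le\|S\|_\infty D. \tag{C2}$$

For a set $I$ of modes put

$$\mathcal K_I=\operatorname{span}\{k_{\lambda_i}:i\in I\},\qquad B_I(z)=\prod_{i\in I}\frac{z-\lambda_i}{1-\bar\lambda_iz}.$$

The function $k_\lambda$ is the reproducing kernel of $H^2$ at $\bar\lambda$. The orthogonal complement of $\mathcal K_I$ in $H^2$ is $\overline{B_I(\bar z)}H^2$ [20]. Consequently

$$\operatorname{dist}(k_\lambda,\mathcal K_I)=|B_I(\lambda)|\,(1-|\lambda|^2)^{-1/2}. \tag{C3}$$

Let $P$ and $Q$ be the orthogonal projections onto $\mathcal K_I$ and $\sqrt S\mathcal K_I$. Write $\tilde f$ for the harmonic extension of $f$ to the unit disc. For continuous positive $S$ and any $\varepsilon>0$, we claim that

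$$\sum_{i\in I}\tilde S(\lambda_i)\le\operatorname{tr}(Q\sqrt SP_+\sqrt S)\le\operatorname{tr}(QS)\le\sum_{i\in I}\tilde S(\lambda_i)+\varepsilon|I|+C_{S,\varepsilon}. \tag{C4}$$

Let $\hat S$ be $PSP$ acting on $\mathcal K_I$, so that $Q=\sqrt SP\hat S^{-1}P\sqrt S$. Since $P\le P_+\le1$, the two middle terms of (C4) lie, in the stated order, between

$$\operatorname{tr}\hat S\qquad\text{and}\qquad\operatorname{tr}\hat S+\|(1-P)SP\|_F^2/\min S .$$

For $j\ge0$ and $i\in I$ we have $P(z^{-j}k_{\lambda_i})=\lambda_i^jk_{\lambda_i}$, so $\operatorname{tr}(Pz^{-j}P)=\sum_{i\in I}\lambda_i^j$. Taking adjoints, approximating $S$ uniformly, and using $S(\bar z)=S(z)$ gives $\operatorname{tr}\hat S=\sum_{i\in I}\tilde S(\lambda_i)$.

Finally, a trigonometric polynomial $f$ of degree $q$ maps $\mathcal K_I$ into $\mathcal K_I+\operatorname{span}\{z^j:|j|\le q\}$. Therefore

$$\|(1-P)SP\|_F\le\sqrt{2q+1}\,\|f\|_\infty+\sqrt{|I|}\,\|S-f\|_\infty .$$

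Choosing $f$ close to $S$ proves (C4).

## Appendix D: Counting the usable modes

Products such as $B_I$ are a known tool for bounding the singular values of Gramians [21,22]. We choose their zeros by an extremal rule of Fekete type.

**Lemma 3.** *Let $W$ be stable and regular, with $Ns^2\le8$ and $0<\gamma\le1$. There is a set $I$ of modes such that $\|(1-P)F\|\le\gamma/M$ for all $|\omega|\le1$, and such that every nonnegative trigonometric polynomial $\varphi$ satisfies*

$$\sum_{i\in I}\tilde\varphi(\lambda_i)\le T\int\varphi\,d\sigma+C_\varphi\Big(Ns^2T+\frac{\sqrt\Lambda}s\Big). \tag{D1}$$

*Proof. Step 1: choice of $I$.* Put $L'=L+24\Lambda$ and

$$g_{ij}=\ln\Big|\frac{1-\bar\lambda_i\lambda_j}{\lambda_j-\lambda_i}\Big|=\frac12\ln\Big(1+\frac{(1-|\lambda_i|^2)(1-|\lambda_j|^2)}{|\lambda_i-\lambda_j|^2}\Big).$$

Choose $I$ to maximize $L'|I|-\sum_{i<j,\ i,j\in I}g_{ij}$. Adding or removing one index cannot increase this quantity, so

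$$|B_I(\lambda_j)|\le e^{-L'}\quad(j\notin I),\qquad|B_{I\setminus i}(\lambda_i)|\ge e^{-L'}\quad(i\in I). \tag{D2}$$

For $j\notin I$, the gap bound gives

$$1\le L'\le\sum_{i\in I}g_{ij}\le M^{23}(1-|\lambda_j|^2).$$

By (C3), $\operatorname{dist}(k_{\lambda_j},\mathcal K_I)\le M^{12}e^{-L'}$. Then (C1) and (B1) give $\|(1-P)F\|\le M^{23}e^{-L'}=\gamma/M$.

*Step 2: circle averages.* Write $\varphi=\sum_{|k|\le q}\varphi_kz^k$. For a nonzero polynomial $p$ put $[p](r)=\int\varphi(z)\ln|p(rz)|\,d\sigma$. For a single root $\lambda=|\lambda|e^{i\theta}$, expanding the logarithm gives

$$[z-\lambda](r)=\varphi_0\ln\max(r,|\lambda|)-\sum_{k=1}^q\frac1k\Big(\frac{\min(r,|\lambda|)}{\max(r,|\lambda|)}\Big)^k\operatorname{Re}(\varphi_ke^{ik\theta}).$$

On $[1/2,2]$ its first two derivatives are bounded by $C_\varphi$ away from $r=|\lambda|$. At that point the first derivative jumps by $\varphi(e^{i\theta})/|\lambda|\ge0$. Thus, if $\deg p\le N$, the function $[p]$ has three properties on $[1/2,2]$:

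- It is $C_\varphi N$-Lipschitz.
- It satisfies $[p]''\ge-C_\varphi N$ as a distribution.
- It satisfies $|[p]''|\le C_\varphi N$ away from the moduli of the roots.

We apply these to $\chi(z)=\det(z-W)$ and to $p=\chi/B_I$, which is a polynomial of degree at most $N$. On the unit circle $|B_I|=1$, and the radial derivative of $\ln|B_I|$ is the sum of the Poisson kernels at its zeros. Hence

$$[p](1)=[\chi](1),\qquad[\chi]'(1)-[p]'(1)=\sum_{i\in I}\tilde\varphi(\lambda_i). \tag{D3}$$

By (D2), each residue of $1/B_I$ has modulus at most $e^{L'}$. Also $|1/B_I(\infty)|\le1$. Partial fractions give

$$|B_I(w)|^{-1}\le e^{L'}\Big(1+\sum_{i\in I}|w-\lambda_i|^{-1/2}\Big)^2 .$$

For $r\ge1/2$ we have $\int|rz-\lambda|^{-1/2}d\sigma\le C$. Jensen's inequality therefore yields

$$[p](r)-[\chi](r)\le\varphi_0L'+C_\varphi\Lambda. \tag{D4}$$

*Step 3: concavity.* Put $y=s\sqrt{2L'}$ and $y'=s\sqrt\Lambda\le y$. Note that

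$$\frac{\sqrt{2L'}}s\le T+\frac{C\sqrt\Lambda}s,\qquad Ny\le Ns^2T+\frac{C\sqrt\Lambda}s. \tag{D5}$$

If $y>1/2$, the left side of (D1) is at most $2\|\varphi\|_\infty Ny$, and we are done. Assume $y\le1/2$.

Let $v(r)=\frac12\int\varphi(z)V(rz)\,d\sigma$. By Lemma 1(i), $v(r)-\varphi_0r^2/(2s^2)$ is concave. So for every $t\ge0$,

$$v(1-y+t)\le v(1+t)-\frac y{y'}\big(v(1+y'+t)-v(1+t)\big)+\frac{\varphi_0\,y(y+y')}{2s^2}.$$

Average over $0\le t\le1/M$. By (B2) and the Lipschitz bound, we may replace $v$ by $[\chi]$ and set $t=0$, at a cost of $C_\varphi\Lambda y/y'$.

Stability means that $\chi$ has no roots of modulus at least one. Hence $[\chi](1+y')-[\chi](1)\ge y'[\chi]'(1)-C_\varphi Ny'^2$. Using $y'/s^2=\Lambda/y'=\sqrt\Lambda/s$, we obtain

$$[\chi](1-y)\le[\chi](1)-y[\chi]'(1)+\frac{\varphi_0y^2}{2s^2}+C_\varphi\,y\Big(Ny+\frac{\sqrt\Lambda}s\Big).$$

In the other direction, the lower bound on $[p]''$ gives

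$$[p](1-y)\ge[p](1)-y[p]'(1)-C_\varphi Ny^2 .$$

Subtract these inequalities, apply (D3) and (D4), and divide by $y$:

$$\sum_{i\in I}\tilde\varphi(\lambda_i)\le\varphi_0\Big(\frac{L'}y+\frac y{2s^2}\Big)+C_\varphi\Big(Ny+\frac{\sqrt\Lambda}s\Big).$$

The first bracket equals $\sqrt{2L'}/s$, so (D5) gives (D1). ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to prove (3) for a stable regular matrix.

Suppose $Ns^2>8$. Taking $x=N$ gives $V\ge N\ln(Ns^2)-N\ge N$ everywhere. By stability, the mean of $U$ on a circle of radius $r\in[1,1+1/M]$ is $2N\ln r\le2$. Thus (B2) gives $D\le N\le C\Lambda$.

Otherwise take $I$ from Lemma 3. Since $(1-Q)\sqrt SP=0$,

$$\operatorname{tr}\big((1-Q)\Pi(1-Q)\big)\le\gamma^{-2}\|S\|_\infty\|(1-P)F\|_F^2\le\|S\|_\infty/M. \tag{D6}$$

Hence $D\le|I|+\|S\|_\infty/M$. Now apply (D1) with $\varphi=1$. ∎

*Proof of the upper bound in Theorem 2.* For all admissible designs, $\Lambda=o(L)$ uniformly, so the error term in (D1) is $o(T)$. In particular $|I|\le(1+o(1))T$. Nonregular matrices contribute $O(1)$ to $\mathbb E[\mathrm{MC}]$, by Lemma 2 and (C2). This is negligible because $T\Phi(N/T)\ge\min(N,T)\to\infty$.

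Passing to a subsequence, assume $N/T\to\beta\in[0,\infty]$. If $\beta=0$, continuity of $S$ gives $T\Phi(N/T)\sim N\|S\|_\infty$, and (C2) suffices.

Let $\beta>0$. Split $\Pi^{1/2}\sqrt S$ by inserting $Q+(1-Q)$ between the two factors. The triangle inequality, (C2) and (D6) give

$$\sqrt{\mathrm{MC}}\le\sqrt{\operatorname{tr}(QS)}+\|S\|_\infty/\sqrt M .$$

Choose $a$ minimizing (4), with $a=0$ if $\beta\ge1$. Choose a trigonometric polynomial $\varphi$ with $(S-a)_+\le\varphi\le(S-a)_++\varepsilon$. Then $\tilde S\le a+\tilde\varphi$, so (C4) and (D1) give

$$\operatorname{tr}(QS)\le aN+T\int(S-a)_+\,d\sigma+2\varepsilon T+o(T)=T\big(\Phi(\beta)+2\varepsilon+o(1)\big).$$

Let $\varepsilon\to0$. ∎

## Appendix E: Computing the memory of the optimal networks

The following moment bound will be used to prove stability.

**Lemma 4.** *Let $X\ne0$ be a deterministic complex $N\times N$ matrix. Put $f=s^2\|X\|_F^2$ and $\mu=s^2\|X\|^2$. For $k\ge1$,*

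$$\mathbb E\|(sGX)^k\|_F^2\le N^2\big(\sqrt{f+\mu}+C\sqrt{\mu k}\big)^{2k}.$$

*Proof.* Expand by Wick's formula. A pairing of the $2k$ copies of $G$ identifies row indices with row indices and column indices with column indices. The index sum factors over closed loops. Each loop gives the trace of a product of matrices from $\{X,\bar X,X^\top,X^*\}$.

Count the free index of the last $X$ as a row index. Then each factor joins a column index to a row index, so each loop has an even number $2j$ of factors. For $j\ge1$, its trace has modulus at most $\|X\|_F^2\|X\|^{2j-2}$. At most one loop has $j=0$, namely the one formed when the two leading copies of $G$ are paired, and it contributes $N$.

Let $\nu=\lceil f/\mu\rceil\le N$, and let $G_\nu$ be a standard Gaussian $\nu\times\nu$ matrix. In the same expansion of $\mathbb E\|G_\nu^k\|_F^2$, every loop contributes $\nu$. Therefore

$$\mathbb E\|(sGX)^k\|_F^2\le N\mu^k\,\mathbb E\|G_\nu^k\|_F^2\le N^2\mu^k\,\mathbb E|G_\nu^ke_1|^2 .$$

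Householder reflections fixing $e_1$ bring $G_\nu$ to Hessenberg form. Its entries are independent, with standard Gaussians on and above the diagonal and $\chi_{\nu-1},\dots,\chi_1$ variables on the subdiagonal. Only the leading block of size at most $k+1$ affects $|G_\nu^ke_1|$. The norm of that block is at most the largest of its $\chi$ variables plus the norm of its triangular Gaussian part. By Gaussian concentration, these have $L^{2k}$ norms at most $\sqrt\nu+C\sqrt k$ and $C\sqrt k$. Finally, $\mu\nu\le f+\mu$. ∎

**Lemma 5.** *Assume the hypotheses of Theorem 2 and fix $0<\delta<1/2$. Let $n\le(1-\delta)T$. Let $J$ be a set of $n$th roots of unity, closed under conjugation, with $|J|\to\infty$. Let $\Omega$ be a real normal matrix with simple eigenvalues $\rho\zeta$, $\zeta\in J$. Let $\omega$ be uniform on the unit sphere and independent of $G$. Then, with probability tending to one, $W$ is stable and*

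$$\mathrm{MC}=(1+o(1))\sum_{\zeta\in J}S(\zeta).$$

*Proof.* In this proof $N=|J|$. Since $N\le T=o(s^{-2})$, we have $\Lambda=o(L)$. Write $\rho=e^{-d}$, so that $d=L/T=Ts^2/2\to0$.

*Step 1: stability.* Put $X(z)=(z-\Omega)^{-1}$. For $|z|=1$,

$$\sum_{\zeta^n=1}\frac{1-\rho^2}{|z-\rho\zeta|^2}=\frac{n(1-\rho^{2n})}{|z^n-\rho^n|^2}\le n\coth\frac{nd}2\le n+\frac2d .$$

Since $s^2n/(2d)=n/T$ and $s^2/d^2=2/L$, it follows that

$$s^2\|X\|_F^2\le1-\delta+o(1),\qquad s^2\|X\|^2\le C/L. \tag{E1}$$

These bounds extend to $|z|\ge1$ by monotonicity along rays. They also hold on $|z|=1-2s^2$, because $s^2=o(d)$.

Take $k=\lceil C_\delta\Lambda\rceil$ with $C_\delta$ large. Since $k/L\to0$, Lemma 4 gives, on $|z|=1-2s^2$,

$$\mathbb E\|(sGX)^k\|_F^2\le N^2(1-\delta/3)^{2k}\le M^{-3}.$$

The function $\|(sGX(z))^k\|_F^2$ is subharmonic for $|z|>\rho$, including at infinity. By the Poisson formula, its supremum over $|z|\ge1-s^2$ is at most $2/s^2$ times its mean on $|z|=1-2s^2$. This supremum is therefore below one with probability at least $1-2/M$. On that event $z-W=(1-sGX)(z-\Omega)$ is invertible for $|z|\ge1-s^2$. So all $|\lambda_i|<1-s^2$. By Lemma 2 we may also assume that $W$ is regular.

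*Step 2: separation of the modes.* Put $B_W(z)=\det(z-W)/\det(1-zW)$, and define $B_\Omega$ in the same way. For stable $W$, the function $B_W$ equals $B_I$ with $I$ the set of all modes.

We always have $V(z)\ge\ln|\det(z-\Omega)|^2$. Equality holds for $|z|\ge1$, since (E1) puts the maximum defining $V$ at $x=0$. Thus for $0<|z|<1$,

$$2\ln|B_\Omega(z)/B_W(z)|\le|U-V|(z)+|U-V|(1/z).$$

Lemma 1, Cauchy–Schwarz and Markov's inequality show that, with probability at least $1-C/M$,

$$\int_{|z|<1}|B_\Omega/B_W|^{1/8}\,d^2z\le M^4. \tag{E2}$$

The product $B_\Omega$ consists of some of the factors of $(z^n-\rho^n)/(1-\rho^nz^n)$. Partial fractions therefore give, in the unit disc,

$$|B_\Omega(z)|^{-1}\le\frac{2\rho^{-n}}n\sum_{\zeta^n=1}\frac1{|z-\rho\zeta|}. \tag{E3}$$

The disc of radius $M^{-12}$ about $\lambda_i$ lies inside the unit disc and contains no other eigenvalue. On it, $\ln|B_{I\setminus i}|$ is harmonic and is at least $\ln|B_W|$. Average over this disc, applying Jensen's inequality to (E2) and (E3). The result is

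$$\ln|B_{I\setminus i}(\lambda_i)|\ge-nd-C\Lambda\ge-(1-\delta)L-C\Lambda. \tag{E4}$$

*Step 3: every mode is usable.* Write $E_i=r_il_i^\top$ with $|l_i|=1$. For a fixed complex unit vector $l$ we have $\mathbb P(|l^\top\omega|\le\varepsilon)\le C\varepsilon\sqrt N$. So with probability tending to one, $|l_i^\top\omega|\ge M^{-3}$ for all $i$. By (C1) and (C3),

$$\|Fc\|\ge|c^\top r_i|\,|l_i^\top\omega|\,|B_{I\setminus i}(\lambda_i)|\qquad\text{for every }i .$$

Also $|c|\le\sum_i|c^\top r_i|$, because $\sum_iE_i=1$. With (E4), this gives $\|Fc\|\ge\gamma^{1-\delta}M^{-C}|c|$. Hence

$$\Gamma\ge(\min S)\,\gamma^{2-2\delta}M^{-C}.$$

Since $\gamma^{2\delta}M^C\to0$, we have $\gamma^2\le o(1)\,\Gamma$. The same comparison holds for noise in the dynamics, because $\|W^k\|\le M^{11}(1-s^2)^k$. It follows that $(1-o(1))Q\le\Pi\le Q$. Now (C2) and (C4) give

$$\mathrm{MC}=\sum_i\tilde S(\lambda_i)+o(N).$$

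Finally, $\|W-\Omega\|\to0$ in probability and $\rho\to1$. Thus $\operatorname{tr}W^j=\sum_{\zeta\in J}\zeta^j+o(N)$ for each fixed $j$. Uniform approximation of $S$ by trigonometric polynomials yields $\sum_i\tilde S(\lambda_i)=\sum_{\zeta\in J}S(\zeta)+o(N)$. As $\min S>0$, the lemma follows. ∎

*Proof of the lower bound in Theorem 2.* Take $n=\lfloor(1-\delta)T\rfloor$. Let $J$ consist of the $n$th roots of unity with the largest values of $S$. Take $\min(N,n)$ of them, or one fewer if this is needed to keep conjugate pairs together. By uniform continuity of $S$,

$$\sum_{\zeta\in J}S(\zeta)=(1+o(1))\,n\,\Phi(N/n)\ge(1-\delta-o(1))\,T\,\Phi(N/T).$$

Lemma 5 gives the same lower bound for the capacity averaged over $G$ and $\omega$. Some fixed $\omega$ therefore achieves it.

If $N\ge T$, then $J$ contains every $n$th root of unity, and $\Omega$ can be $\rho$ times the cyclic permutation, which is the uniform ring. If $S=1$, apply Lemma 5 directly to the ring with $\min(N,\lfloor(1-\delta)T\rfloor)$ nodes. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎
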